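# On the Memory Required to Approximately Minimize the Conditional Value-at-Risk of a Finite-Horizon Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chapman, Fauß, and Smith showed that the Conditional Value-at-Risk (CVaR) of a maximum cost is minimized by a policy that stores a real-valued running maximum. We determine how much storage is needed to come within a given factor of that optimum. The system is a Borel-space Markov decision process with horizon $N$ and bounded nonnegative costs. It has either continuous data and a compact control space, or a finite control space. The controller knows the time and the current state, and it updates a finite register after observing each transition. For every noninteger $\rho>1$, we prove that the worst-case number of register values needed for factor $\rho$ is $\Theta(\ln^{(k)}N)$, where $k=\lfloor\rho\rfloor$ and $\ln^{(k)}$ is the $k$-fold logarithm. The constants depend only on $\rho$, and not on the risk level, the cost range, or the state space. The exact order at integer factors is not determined.

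**Index Terms.** Conditional Value-at-Risk, Finite-memory control, Safety analysis, Markov decision processes.

## I. Introduction

Safety analysis for a stochastic system asks from which initial states harm can be kept acceptably small. Chapman, Fauß, and Smith [1] measure harm by the CVaR of the largest cost along a trajectory:

$$
\mathcal J_\alpha^*(\mathbf x):=\inf_{\pi\in\Pi}\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y),\qquad Y:=\max_{0\le t\le N}c_t(X_t,U_t). \tag{1}
$$

The sublevel sets $\mathcal S_\alpha^r$ of $\mathcal J_\alpha^*$ are their risk-averse safe sets. Their main theorem [1, Th. 2] solves (1) through a family of dynamic programs. It provides an optimal policy on the product of the state space and an interval, whose second coordinate records the running maximum. Here, we replace that interval with a finite set of the smallest possible order, given a tolerated loss.

### A. Relevance of Finite Memory

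A digital controller must quantize the running maximum. A uniform or geometric grid has a size that grows with the ratio between the largest cost and the threshold $r$. This ratio is large when harm is rare and severe, which is when CVaR is most useful. We therefore seek register sizes that do not depend on the cost range or on $\alpha$.

### B. Relevance of a Relative Error

An absolute error tolerance says little about safe sets whose threshold is below that tolerance. A factor $\rho$ is meaningful at every threshold: each state that is safe at threshold $r$ with unlimited memory must be safe at threshold $\rho r$ with the finite register.

### C. Related Literature

Wei, Fauß, and Chapman extend [1] to an infinite horizon [2]. Ren, Ni, and Kamgarpour treat spectral risk constraints on a maximum violation [3]. Recursions for an expected maximum appear in [4], [5]. All these works use a real-valued auxiliary state, as Bäuerle and Ott do for the CVaR of a cumulative cost [6]. We know of no published memory bound for (1) that is independent of the cost range.

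Memory requirements have been studied for other criteria, including finite-horizon reachability [7], repeated reachability [8], and long-run payoffs [9]. As in [9], our lower bound asks the controller to reproduce an earlier random outcome. Our upper bound borrows three ideas from algorithm design: rent-or-buy accounting [10], nested random sampling as in skip lists [11], and the shifting of one random perturbation at a time [12].

*Contributions.* Let $k\ge1$ be an integer. Under Assumption 1 below, and for the controllers of Definition 1, we prove the following.

1. For every $\rho>k$, a register with $O(\ln^{(k)}N)$ values achieves factor $\rho$ (Theorem 2).
2. For every $\rho<k+1$ and every $\alpha$, some finite models require $\Omega(\ln^{(k)}N)$ values (Theorem 3).

Thus, factors $1.01$ and $1.99$ both need order $\ln N$ values, factors $2.01$ and $2.99$ both need order $\ln\ln N$ values, and so on. These results concern the information carried between time steps. They do not bound the off-line computation or the size of the control laws.

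*Notation.* We write $a\vee b:=\max\{a,b\}$ and $a^+:=a\vee0$. A maximum over an empty set is zero. The $k$-fold iterates of $\ln$ and $\exp$ are $\ln^{(k)}$ and $\exp^{(k)}$. We set $\ell_0:=N+1$ and $\ell_{i+1}:=2\vee\ln\ell_i$, so that $\ell_k\sim\ln^{(k)}N$ as $N\to\infty$. The *rise* of a finite sequence $(z_i)$ is $\sum_i(z_{i+1}-z_i)^+$. Along a trajectory, $c_t$ abbreviates $c_t(X_t,U_t)$.

## II. Control System Model

The state space $S$ and the control space $C$ are nonempty Borel spaces, and the horizon is $N\ge1$. The initial state is $X_0=\mathbf x$. Given the past, $X_{t+1}$ has law $q_t(\cdot|X_t,U_t)$, where $q_t$ is a Borel stochastic kernel. We regard the terminal cost as a function $c_N$ on $S\times C$ and set $X_{N+1}:=X_N$. The class $\Pi$ contains all Borel history-dependent randomized policies.

**Assumption 1.** The costs are Borel functions with values in $[0,b]$ for some $b<\infty$. In addition, one of the following holds:

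- (a) $C$ is compact, every $c_t$ is continuous, and every $q_t$ is weakly continuous;
- (b) $C$ is finite.

Every model of [1] satisfies (a) once a lower bound on the costs has been subtracted. Factors are measured after this normalization.

## III. Risk-Averse Safety Analysis with Finite Memory

For $\alpha\in(0,1]$, we use the variational definition [13]

$$
\mathrm{CVaR}_{\alpha,\mathbf x}^\pi(Y):=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha\mathbb E_{\mathbf x}^\pi(Y-s)^+\Big). \tag{2}
$$

**Definition 1 ($\Pi_m$).** A policy belongs to $\Pi_m$ if it has the form

$$
U_t=\pi_t(X_t,M_t),\qquad M_{t+1}=\xi_t(X_t,M_t,X_{t+1}),\qquad M_t\in\{1,\dots,m\},
$$

where $\pi_t$ and $\xi_t$ are Borel and $M_0$ is constant. The policy may be designed for the given model, $\alpha$, and $\mathbf x$.

**Definition 2 (Finite-memory safe sets).** We define

$$
\mathcal J_{\alpha,m}(\mathbf x):=\inf_{\pi\in\Pi_m}\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y),\qquad \mathcal S^r_{\alpha,m}:=\{\mathbf x:\mathcal J_{\alpha,m}(\mathbf x)\le r\}.
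$$

We denote by $m_\alpha(\rho,N)$ the least $m$ such that $\mathcal J_{\alpha,m}\le\rho\mathcal J_\alpha^*$ in every model with horizon $N$ that satisfies Assumption 1.

## IV. Construction of Finite-Memory Policies

We first reduce (1) to an expected maximum. We then bound the maximum by a cumulative cost, for which a finite register is a sufficient statistic. Most of the work lies in choosing the values that the register may represent at each state.

### A. A Single Dynamic Program

The following preliminary result combines the recursion of [4], [5] with the idea, due to [6], of placing the dual parameter in the initial auxiliary state.

**Theorem 1 (One program for all $s$).** *Let Assumption 1 hold. On $S\times[0,b]$, define $W_{N+1}(x,z):=z$ and*

$$
W_t(x,z):=\min_{u\in C}\int W_{t+1}\big(x',z\vee c_t(x,u)\big)\,q_t(\mathrm dx'|x,u). \tag{3}
$$

*Then $W_0(\mathbf x,z)=\min_\pi\mathbb E^\pi_{\mathbf x}(z\vee Y)$, and*

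$$
\mathcal J_\alpha^*(\mathbf x)=\min_{s\in[0,b]}\Big(s+\tfrac1\alpha\big(W_0(\mathbf x,s)-s\big)\Big). \tag{4}
$$

*For fixed $(\mathbf x,z)$, restricting $C$ to a suitable finite subset increases $W_0(\mathbf x,z)$ by an arbitrarily small amount.*

*Proof.* In case (b), the $W_t$ are Borel and (3) has a Borel minimizer $\kappa_t$. In case (a), we use two facts from [14, Props. 7.30, 7.32, 7.33]. Integration against a weakly continuous kernel preserves bounded continuity. Minimization over a compact factor preserves continuity and admits a Borel minimizer.

Put $Z_0=z$ and $Z_{t+1}=Z_t\vee c_t$. The process $W_t(X_t,Z_t)$ ends at $z\vee Y$. It is a submartingale under every policy and a martingale under $U_t=\kappa_t(X_t,Z_t)$. This proves the first claim and shows that $W_0$ is 1-Lipschitz in $z$.

The objective in (2) is nonincreasing for $s\le0$ and increasing for $s\ge b$. Since $(Y-s)^+=s\vee Y-s$, exchanging infima gives (4).

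For the last claim in case (a), take increasing finite sets $C_n$ with dense union. The corresponding functions $W^n_t\ge W_t$ decrease in $n$. If $W^n_{t+1}\downarrow W_{t+1}$, then $\lim_nW_t^n$ is at most the integral in (3) for every $u\in\bigcup_nC_n$. That integral is continuous in $u$, so $W^n_t\downarrow W_t$. ∎

### B. Menus and Delegation

Our induction needs a cumulative cost in addition to the maximum. A *toll problem* is a Borel model with a fixed initial state, a finite control space, and two kinds of nonnegative Borel costs at times $0,\dots,N$:

- *demands* $c_t(x,u)$, which take finitely many values;
- bounded *tolls* $h_t(x,u)$, whose sum along the trajectory is $H$.

Its value is $v:=\min_\pi\mathbb E(Y+H)$.

**Definition 3 (Menus).** A *menu of size $m$* is a family $G_t(x)=\{0,g_t^1(x),\dots,g_t^m(x)\}$ with bounded nonnegative Borel functions $g_t^i$. A *$G$-strategy* chooses the controls and, after observing $X_t$, a *holding* $P_t\in G_t(X_t)$, with $P_0=0$. It may use the entire history. Its *outlay* $O$ is the rise of

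$$
P_0,\ P_0\vee c_0,\ P_1,\ P_1\vee c_1,\ \dots,\ P_N,\ P_N\vee c_N. \tag{5}
$$

For $\lambda>0$, let $v(G,\lambda)$ be the minimum of $\mathbb E(\lambda O+H)$ over $G$-strategies.

A holding is protection that has already been paid for. The menu limits which holdings can be carried through a state.

We will use three elementary facts. First, $O\ge Y$. Second, replacing $P_t\vee c_t$ in (5) by a larger number cannot decrease the rise. Third, the rise of the termwise maximum of two sequences is at most the sum of their rises.

We say that $\mathsf C_N(m,R,\Gamma)$ holds if every toll problem with horizon $N$ has a menu of size $m$ with $v(G,1/R)\le\Gamma v$. With the menu $\{0\}$, we have $O=\sum_tc_t\le(N+1)Y$. Hence,

$$
\mathsf C_N(0,N+1,1)\text{ holds.} \tag{6}
$$

A $G$-strategy *with delegation* may, when choosing $U_t$, set the demand $c_t$ aside. That demand is then replaced by zero in (5). Let $Y^\circ$ be the largest delegated demand.

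**Lemma 1 (Delegation).** *Suppose that $\mathsf C_{2N+1}(m_0,R_0,\Gamma)$ holds. Consider a toll problem with horizon $N$, a menu $G$ of size $m$, and a $G$-strategy with delegation. For every $\lambda>0$, there is a menu $G'$ of size $m+(m+1)m_0$ such that*

$$
v(G',\lambda)\le\Gamma\,\mathbb E(\lambda O+H+\lambda R_0Y^\circ). \tag{7}
$$

*Proof.* We form a toll problem with horizon $2N+1$.

At time $2t$, the state is $(X_t,P_t)$, and the control consists of $U_t$ and the decision to delegate. Let $P_t'=P_t$ if the demand is delegated, and let $P_t'=P_t\vee c_t$ otherwise. The toll is $h_t+\lambda(P_t'-P_t)$. The demand is $\lambda R_0c_t$ upon delegation and zero otherwise.

At time $2t+1$, the state is $(X_{t+1},P_t')$, and the control selects $P_{t+1}\in G_{t+1}(X_{t+1})$, where $G_{N+1}=\{0\}$. The toll is $\lambda(P_{t+1}-P_t')^+$, and the demand is zero.

The value of this problem is at most the expectation in (7). Apply the hypothesis to it, and divide the resulting menu and holdings by $\lambda R_0$. We obtain a new strategy with a second holding $P^\circ$, which serves the delegated demands with outlay $O^\circ$. For this strategy, $\mathbb E(\lambda O^\circ+\lambda O+H)$ is at most the right side of (7).

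In the original problem, hold $P_t\vee P^\circ_{2t}$. The outlay is at most $O+O^\circ$. Given $X_t$, each of the $m+1$ options for $P_t$ permits at most $m_0$ positive values of $P^\circ_{2t}$. ∎

### C. A Reference Strategy with Random Prices

Fix $\gamma>1$ and put $\beta:=\gamma/(\gamma-1)$. Consider a toll problem whose positive demands form a set $\mathcal L$ of integer powers of $\gamma$. We call the elements of $\mathcal L$ *levels*. For $z\in\mathcal L\cup\{0\}$, define $V_{N+1}:=0$ and

$$
V_t(x,z):=\min_u\Big(h_t(x,u)+(c_t(x,u)-z)^++\int V_{t+1}\big(x',z\vee c_t(x,u)\big)\,q_t(\mathrm dx'|x,u)\Big). \tag{8}
$$

As in Theorem 1, $V_t(x,z)$ is the least expectation of $(\max_{i\ge t}c_i-z)^++\sum_{i\ge t}h_i$. In particular, $V_0(\mathbf x,0)=v$. The *worth* of holding $z$ is

$$
D_t(x,z):=V_t(x,0)-V_t(x,z).
$$

It lies in $[0,z]$ and is nondecreasing in $z$.

Fix an integer $d\ge1$ and $0<\eta\le1/(4d)$, and put $\sigma:=1/d-3\eta\ge\eta$. Give the levels independent *marks* $\mu_y\in\{1,\dots,d\}$ with $\mathbb P(\mu_y=j)=p_j>0$. Define the *price* and the *rank* of a level $z$ by

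$$
\psi(z):=z-\max_{y\in\mathcal L,\ y\le z}\Big(1-\frac{\mu_y}{d}\Big)y,\qquad \bar\mu(z):=\min_{y\in\mathcal L,\ \eta z<y\le z}\mu_y,
$$

and set $\psi(0):=0$. Then $z-\psi(z)$ is nondecreasing, and

$$
\frac zd\le\psi(z)\le\frac{\mu_z}{d}z,\qquad \psi(z)\ge\Big(\frac{\bar\mu(z)}d-\eta\Big)z. \tag{9}
$$

For the last inequality, consider the cases $y>\eta z$ and $y\le\eta z$ in the definition of $\psi$.

Given the marks, the *reference strategy* starts with $Z_0=0$ and repeats three steps.

1. *Buy.* Let $Z_t^+$ be the largest $y\in\mathcal L\cup\{0\}$ with $V_t(X_t,y)+\psi(y)\le V_t(X_t,Z_t)+\psi(Z_t)$. Thus, $Z_t^+\ge Z_t$.
2. *Act.* Apply a fixed minimizer of (8) at $(X_t,Z_t^+)$, and put $Z_t':=Z_t^+\vee c_t$.
3. *Release.* If $D_{t+1}(X_{t+1},Z_t')\le\psi(Z_t')-\sigma Z_t'$, release $Z_t'$ and put $Z_{t+1}:=0$. Otherwise, put $Z_{t+1}:=Z_t'$.

Let $F_t$ be the sum of the amounts released up to and including the arrival at time $t$. Put $F:=F_{N+1}$ and $Z^*:=\max_tZ_t'$. By (9) and $D_{N+1}=0$, we have $Z_{N+1}=0$. Therefore, $F$ is the rise of $Z_0,Z_0',Z_1,Z_1',\dots$, and $Z^*\le F$.

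Probabilities below include the marks. For a level $y$, define the event

$$
\mathcal E(y,j):=\big\{D_t(X_t,y)\ge(j/d+\eta)y\text{ for some }t\le N\big\}.
$$

**Lemma 2 (Properties of the reference strategy).**

*(i) $\sigma\mathbb EF+\mathbb EH\le v$, and $\mathbb EV_t(X_t,Z_t)\le v$ for every $t$.*

*(ii) If $Z_t>0$ has rank $j$, then $D_t(X_t,Z_t)>((j-1)/d+2\eta)Z_t$.*

*(iii) For $i,j\in\{1,\dots,d\}$,*

$$
\mathbb P\big(\mathcal E(y,j)\mid\mu_y=i\big)\le\mathbb P\big(Z^*\ge\eta y\mid\mu_y=\min\{i,j\}\big).
$$

*(iv) For levels $y<y'$ and $j<d$,*

$$
\mathbb P(Z^*\ge y,\ \mu_y=\mu_{y'}=j)\le(p_j/p_d)\,\mathbb P(Z^*\ge y).
$$

*Proof.* (i) Fix the marks and consider

$$
V_t(X_t,Z_t)+\psi(Z_t)+\sigma F_t+\sum_{i<t}h_i.
$$

Buying does not increase this quantity. Acting does not increase its conditional expectation, by (8) and $\psi(Z_t')-\psi(Z_t^+)\le Z_t'-Z_t^+$. Releasing $z$ changes it by $D_{t+1}(X_{t+1},z)-\psi(z)+\sigma z\le0$. It is therefore a supermartingale that starts at $v$, and all its terms are nonnegative.

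(ii) Combine the release rule with (9) and the definition of $\sigma$.

(iii) First let $i\le j$. At a time witnessing $\mathcal E(y,j)$, either $Z_t\ge\eta y$, or

$$
V_t(X_t,y)+\psi(y)\le V_t(X_t,0)-\eta y\le V_t(X_t,Z_t).
$$

In the second case, $Z_t^+\ge y$. Hence, $\mathcal E(y,j)$ implies $Z^*\ge\eta y$.

Now let $i>j$. Fix the other marks, and couple the processes with $\mu_y=i$ and $\mu_y=j$ so that they make the same transitions while their states and controls agree. Lowering the mark leaves prices below $y$ unchanged and raises no price. If the second process never holds a level $\ge y$, then induction on time shows that the two processes coincide. Thus, $\mathcal E(y,j)$ in the first process implies either $Z^*\ge y$ or $\mathcal E(y,j)$ in the second. Both imply $Z^*\ge\eta y$ there.

(iv) Fix the other marks, and couple the three processes with $(\mu_y,\mu_{y'})$ equal to $(j,j)$, $(j,d)$, and $(d,j)$. Their prices agree below $y$, and the first price function is the minimum of the other two. If neither of the last two processes ever holds a level $\ge y$, then all three coincide. Consequently,

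$$
\mathbb P(Z^*\ge y\mid j,j)\le\mathbb P(Z^*\ge y\mid j,d)+\mathbb P(Z^*\ge y\mid d,j).
$$

Multiply by $p_j^2$, and note that the last two conditioning events are disjoint. ∎

Summing a geometric series and using (i), we obtain, for $a>0$,

$$
\sum_{y\in\mathcal L}y\,\mathbb P(Z^*\ge ay)\le\frac\beta a\,\mathbb EF,\qquad \mathbb EF\le\frac v\eta. \tag{10}
$$

### D. Fitting the Reference Strategy into a Small Menu

A level with a small mark is cheap, so it is bought early and kept for a long time. We make such levels rare enough to fit into a small menu. By Lemma 2(iii), their presence limits how often the other levels are worth keeping.

Fix an integer $n\ge0$ and a number $Q\ge n+2$. Set

$$
p_j:=(Q\ell_j)^{-3}\quad(1\le j\le n),\qquad K_j:=(Q\ell_{j-1})^4\quad(1\le j\le n+1).
$$

We use two designs.

- *Fine design:* $d=n+1$, while $\eta$ and $\gamma$ remain free.
- *Coarse design:* $n\ge1$, $d=n+\lceil\log_2(1/p_n)\rceil$, $\eta=1/(4d)$, $\gamma=8/\eta$, and $p_j=2^{j-d-1}$ for $n<j<d$.

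In both designs, $p_d$ is the remaining probability, and $p_d\ge1/4$. In the coarse design, $p_j\le4p_{j-1}$ for every $j>n$.

For $j\le n+1$, let $\zeta_t^j(x)$ be the largest level $y$ with $D_t(x,y)\ge((j-1)/d+\eta)y$, or zero if there is none. Define the *window*

$$
I_t^j(x):=\big(\zeta_t^j(x)/K_j,\ \zeta_t^j(x)\big].
$$

A level $y$ with mark $j\le n$ is *crowded* if another level in $(y,K_jy/\eta]$ has mark $j$. Let $L_t$ be the largest of the following numbers:

- $F_t/Q$;
- $\zeta_i^j(X_i)/K_j$, for $i\le t$ and $j\le n+1$;
- $y/\eta$, for crowded levels $y\le\max_{i\le t}Z_i$.

The process $L_t$ is nondecreasing. It will bound the delegated demands.

**Lemma 3 (Delegated demands are small).** *In both designs,*

$$
\mathbb EL_N\le\frac{40(n+1)\beta^2}{\eta^3Q}\,v.
$$

*Proof.* We bound the three kinds of terms separately. By (10), $\mathbb EF/Q\le v/(\eta Q)$.

For $j=1$, we have $\eta\zeta_t^1(X_t)\le V_t(X_t,0)\le V_t(X_t,Z_t)+F$. Summing over time gives $\mathbb E\max_t\zeta_t^1(X_t)\le2\ell_0v/\eta^2$. After division by $K_1$, this is at most $2v/(\eta^2Q)$.

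For $2\le j\le n+1$, Lemma 2(iii) gives $\mathbb P(\mathcal E(y,j-1))\le\mathbb P(Z^*\ge\eta y)/p_{j-1}$. Hence,

$$
\frac{\mathbb E\max_t\zeta^j_t(X_t)}{K_j}\le\frac1{K_j}\sum_yy\,\mathbb P(\mathcal E(y,j-1))\le\frac{\beta v}{\eta^2K_jp_{j-1}}\le\frac{\beta v}{\eta^2Q}.
$$

Finally, $\ln\gamma\ge1/\beta$, so the interval $(y,K_jy/\eta]$ contains at most $\beta\ln(K_j/\eta)\le9\beta Q\ell_j/\eta$ levels. By Lemma 2(iv) and (10), the crowded levels with mark $j$ contribute at most

$$
\frac1\eta\cdot\frac{9\beta Q\ell_j}\eta\cdot4p_j\cdot\frac{\beta v}\eta\le\frac{36\beta^2v}{\eta^3Q}.
$$

Adding these bounds proves the lemma. ∎

**Lemma 4 (Small menus).** *For each realization of the marks, there are a menu and a strategy with delegation that uses the reference controls and satisfies $Y^\circ\le L_N$. They can be chosen so that*

$$
\mathbb EO\le B\,\mathbb EF+\beta\,\mathbb EL_N, \tag{11}
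$$

*with the following values of $B$ and menu sizes.*

- *In the fine design, $B=1$, and the size is at most $n(1+\log_\gamma(1/\eta))+1+\log_\gamma K_{n+1}$.*
- *In the coarse design, $B=10^3\eta^{-2}$, and the size is at most $n+10$.*

*Proof.* Delegate $c_t$ exactly when $Z_t'\le L_t$. Put

$$
P_t:=Z_t\mathbf 1\{Z_t>L_t\},\qquad P_t':=Z_t'\mathbf 1\{Z_t'>L_t\}.
$$

Then $P_t'\ge P_t$, and $P_t'$ covers every demand that is not delegated. The sequence $P_0,P_0',\dots,P_N,P_N',0$ falls only at a release or when $L_t<Z_t'\le L_{t+1}$. The latter happens at most once for each level, and only for levels $\le L_N$. The rise of the sequence is therefore at most $F+\beta L_N$.

For each $j\le n$, place in $G_t(x)$ the levels $z\in I_t^j(x)$ that lie in $[y,y/\eta)$ for some uncrowded $y$ with mark $j$. Any such $y$ belongs to $(\eta\zeta_t^j(x)/K_j,\zeta_t^j(x)]$. There is at most one, since the smaller of two would be crowded. Each $j$ thus adds at most $1+\log_\gamma(1/\eta)$ levels, and at most one level in the coarse design.

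Suppose that $P_t>0$ has rank $j\le n+1$. Lemma 2(ii) and $P_t>L_t$ imply $P_t\in I_t^j(X_t)$. If $j\le n$, some level $y\in(\eta P_t,P_t]$ has mark $j$. This level is uncrowded, because otherwise $L_t\ge y/\eta>P_t$. Hence, $P_t\in G_t(X_t)$.

In the fine design, the only remaining rank is $n+1$. Adding all levels of $I_t^{n+1}(x)$ completes the menu and proves (11). In the coarse design, the Appendix handles all ranks above $n$ with ten further entries. ∎

### E. The Memory Bound

We apply the coarse design repeatedly to make delegation inexpensive, and then apply the fine design once.

**Lemma 5 (Iteration).** *Let $\varepsilon>0$.*

*(i) For each $i\ge0$, there is a constant $A$ such that $\mathsf C_N(A,A\ell_i^4,1+\varepsilon)$ holds for all $N$.*

*(ii) For each $k\ge1$, there is a constant $A$ such that $\mathsf C_N(\lceil A\ell_k\rceil,k+\varepsilon,1+\varepsilon)$ holds for all $N$.*

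*Proof.* Choose $\delta>0$ with $(1+\delta)^2\le1+\varepsilon$. Suppose that $\mathsf C_{2N+1}(m_0,R_0,1+\delta)$ holds and that a design satisfies

$$
(\beta+R_0)\,\frac{40(n+1)\beta^2}{\eta^3Q}\le\delta. \tag{12}
$$

Given a toll problem, round its positive demands down to powers of $\gamma$. This does not increase $v$. With $\lambda=\sigma/B\le1$, Lemmas 2(i), 3, and 4 give

$$
\mathbb E(\lambda O+H+\lambda R_0Y^\circ)\le v+(\beta+R_0)\mathbb EL_N\le(1+\delta)v.
$$

Fix a realization of the marks for which the conditional expectation of the left side is at most $(1+\delta)v$, and apply Lemma 1. Then multiply the menu and all holdings by $\gamma$ to serve the original demands. If $m$ is the size in Lemma 4, we conclude that

$$
\mathsf C_N\big(m+(m+1)m_0,\ \gamma B/\sigma,\ 1+\varepsilon\big)\text{ holds.} \tag{13}
$$

(i) We use induction on $i$, for all $\varepsilon$ at once. The case $i=0$ is (6). Replacing $N$ by $2N+1$ at most doubles $\ell_i$, so the induction hypothesis supplies $m_0=O(1)$ and $R_0=O(\ell_i^4)$.

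Use the coarse design with $n=i\vee1$ and $Q=A_1\ell_i^5$. Here, $\beta\le2$ and $1/\eta=O(\ln Q)$. The left side of (12) is $O((\ln Q)^3Q^{-1/5})$, with a constant independent of $A_1$ and $N$. Thus, (12) holds for a large constant $A_1$. In (13), the menu size is bounded, and

$$
\gamma B/\sigma=8000\,\eta^{-4}=O(\ell_{i+1}^4).
$$

(ii) Part (i) supplies $m_0=O(1)$ and $R_0=O(\ell_{k-1}^4)$. Use the fine design with $n=k-1$ and $\gamma=1+\eta$. Choose the constant $\eta$ so small that

$$
\frac\gamma\sigma=\frac{1+\eta}{1/k-3\eta}\le k+\varepsilon.
$$

Then $Q=A_1\ell_{k-1}^4$ satisfies (12) for a large constant $A_1$. The size in (13) is $O(\ln K_k)=O(\ell_k)$. ∎

**Theorem 2 (Finite augmentation).** *For every integer $k\ge1$ and every $\rho>k$, there is a constant $A=A(k,\rho)$ with the following property. Let Assumption 1 hold, and let $m\ge A\ell_k$. For every $\alpha\in(0,1]$ and $\mathbf x\in S$, some $\pi\in\Pi_m$ satisfies*

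$$
\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y)\le\rho\,\mathcal J_\alpha^*(\mathbf x).
$$

*In particular, $\mathcal S_\alpha^r\subseteq\mathcal S_{\alpha,m}^{\rho r}\subseteq\mathcal S_\alpha^{\rho r}$ for every $r\ge0$.*

*Proof.* Write $J=\mathcal J_\alpha^*(\mathbf x)$, and let $s$ attain the minimum in (4). If $J=0$, then $s=0$ and $W_0(\mathbf x,0)=0$. The optimal running maximum stays at zero almost surely, so $U_t=\kappa_t(X_t,0)$ is optimal and belongs to $\Pi_1$.

Suppose that $J>0$, and let $\delta>0$. By Theorem 1, we may restrict $C$ to a finite set for which

$$
\min_\pi\mathbb E^\pi_{\mathbf x}(Y-s)^+\le\alpha(J+\delta-s).
$$

Consider the toll problem with zero tolls and demands $\delta\lfloor(c_t-s)^+/\delta\rfloor$. Let $Y'$ be its maximum demand. Then $Y\le s+\delta+Y'$ and $v\le\alpha(J+\delta-s)$.

Choose $\varepsilon>0$, depending only on $k$ and $\rho$, with $\rho':=(k+\varepsilon)(1+\varepsilon)<\rho$. Lemma 5(ii) provides a menu of size $O(\ell_k)$ for which the least expected outlay is at most $\rho'v$.

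The outlay is a cumulative cost in a model with state $(X_t,P_t)$ and finitely many choices. By backward induction, it is minimized by Borel rules in which $U_t$ depends on $(t,X_t,P_t)$ and $P_{t+1}$ depends on $(t,X_t,P_t,X_{t+1})$. Storing the index of $P_t$ in $G_t(X_t)$ gives a policy $\pi\in\Pi_m$. Since $Y'\le O$, evaluating (2) at $s+\delta$ yields

$$
\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y)\le s+\delta+\rho'(J+\delta-s)\le\rho'J+(1+\rho')\delta.
$$

This is at most $\rho J$ for small $\delta$. The menu size does not depend on $\delta$. ∎

**Remark 1 (Policy deployment).** The marks and the reference strategy are used only off-line, to select a menu and bound its value. The deployed policy is deterministic and stores one menu index. The cost level represented by that index changes with the time and the state.

## V. A Worst-Case Example

We now show that the order in Theorem 2 cannot be reduced for any factor below $k+1$.

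### A. Description of One Round

Fix integers $k,m\ge1$ and $1\le\rho<k+1$. Put $\theta:=1-\rho/(k+1)$ and $\varepsilon:=\theta/(2k^2)$. Define

$$
n_j:=\lceil2m\varepsilon^{-2}\rceil\,2^{n_1+\dots+n_{j-1}},\qquad j=1,\dots,k.
$$

Nature draws independent integers $a_j\in\{0,\dots,n_j-1\}$, with $\mathbb P(a_j=a)$ proportional to $2^a$. Let

$$
T_j:=2^{-(a_{j+1}+\dots+a_k)},\qquad\text{so that }T_0\le T_1\le\dots\le T_k=1.
$$

A round has stages $0,\dots,k$. The state at stage $j$ reveals only $(a_{j+1},\dots,a_k)$. Stage $0$ has cost $y_0:=T_0$. At stage $j\ge1$, the controller selects $u$ among zero and the possible values of $T_0$, and it incurs the cost $y_j:=\min\{u,T_j\}$.

A controller with full memory can make all the $y_j$ equal. Under a small register, the next lemma shows that their maximum is almost as large as their sum.

**Lemma 6 (Costs cannot be repeated).** *For every policy in $\Pi_m$,*

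$$
\mathbb E\Big(\max_jy_j-\frac\rho{k+1}\sum_{j=0}^ky_j\Big)\ge\Delta:=\frac\theta2\,2^{-(n_1+\dots+n_k)}.
$$

*Proof.* For $i<j$, we have $y_i\le T_{j-1}$, and thus

$$
\min\{y_i,y_j\}\le\varepsilon y_j+y_j\mathbf 1\{T_{j-1}>\varepsilon y_j\}.
$$

Condition on the state at stage $j$. Then $y_j$ takes at most $m$ values. The $n_j$ possible values of $T_{j-1}$ form a geometric progression with ratio two. Each of them, multiplied by its probability, equals the same number $w$, and $n_jw$ is the conditional mean of $T_{j-1}$. For a fixed $y>0$, therefore,

$$
y\,\mathbb P(T_{j-1}>\varepsilon y\mid\text{state})=w\sum_{T>\varepsilon y}\frac yT\le\frac{2w}\varepsilon.
$$

Sum over the possible values of $y_j$ and remove the conditioning. Since $T_{j-1}\le2^{n_1+\dots+n_{j-1}}T_0$, we find that

$$
\mathbb E\min\{y_i,y_j\}\le\varepsilon\mathbb Ey_j+\frac{2m}{\varepsilon n_j}\mathbb ET_{j-1}\le\varepsilon\,\mathbb E(y_j+y_0).
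$$

Now, $\sum_jy_j-\max_jy_j\le\sum_{i<j}\min\{y_i,y_j\}$, and there are at most $k^2$ pairs. Hence, $\mathbb E\max_jy_j\ge(1-\theta/2)\,\mathbb E\sum_jy_j$. The claim follows from $y_0\ge2^{-(n_1+\dots+n_k)}$. ∎

### B. Repetition of the Round

**Theorem 3 (Lower bound).** *For every integer $k\ge1$ and every $\rho\in[1,k+1)$, there is a constant $A=A(k,\rho)$ with the following property. For every $m\ge1$, $\alpha\in(0,1]$, and $N\ge\exp^{(k)}(Am)$, some model with horizon $N$, finite state and control spaces, and nonnegative costs has an initial state with*

$$
\mathcal J_{\alpha,m}(\mathbf x)>\rho\,\mathcal J_\alpha^*(\mathbf x).
$$

*Proof.* Call a finite model *$R$-hard* if its optimal expected maximum is at most one, while every policy in $\Pi_m$ has expected maximum at least $R$. The model with constant cost one is 1-hard.

Let $\mathcal M$ be $R$-hard with $R\le\rho$, and let $K\ge2(1+\rho)/\Delta$. We place a round in front of $\mathcal M$. After stage $j\ge1$, the system leaves the round with probability $e_j/K$, where

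$$
e_j:=\frac{T_j-y_j}{k+1}.
$$

If it leaves, it waits at zero cost until time $k+2$ and then enters $\mathcal M$ with all costs multiplied by $K$. If it never leaves, it moves to an absorbing state with zero cost.

For a given policy, let $y_0,\dots,y_k$ be the costs along the path that does not leave. They are functions of $a_1,\dots,a_k$. Put $e:=\sum_je_j\le1$. Given $a_1,\dots,a_k$, the probability of leaving lies between $e/K-1/K^2$ and $e/K$.

With full memory, choose $y_j=T_0$ throughout and act optimally in $\mathcal M$. The expected maximum is at most

$$
\bar v:=\mathbb E(T_0+e)=\frac1{k+1}\sum_{j=0}^k\mathbb ET_j\le1.
$$

A policy in $\Pi_m$, conditioned on its register value at entry, is a policy in $\Pi_m$ for $\mathcal M$. Its expected maximum is therefore at least

$$
\begin{aligned}
\mathbb E\big(\max_jy_j+Re\big)-\frac{1+R}K
&=R\bar v+\mathbb E\Big(\max_jy_j-\frac R{k+1}\sum_{j=0}^ky_j\Big)-\frac{1+R}K\\
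&\ge R\bar v+\frac\Delta2,
\end{aligned}
$$

by Lemma 6. Dividing all costs by $\bar v$ gives an $(R+\Delta/2)$-hard model.

After at most $2\rho/\Delta+1$ rounds, we obtain an $R$-hard model with $R>\rho$. Its horizon is $O(2^{n_1+\dots+n_k})$. We have $n_1=O(m)$ and, for $j\ge2$, $n_1+\dots+n_j\le\exp(O(n_1+\dots+n_{j-1}))$. The horizon is thus at most $\exp^{(k)}(Am)-1$ for a suitable $A$.

Finally, add an initial step that enters this model with probability $\alpha$ and otherwise leads to zero costs. Pad the horizon with zero costs as needed. Every policy now has $\mathbb P(Y>0)\le\alpha$. Hence, $s=0$ minimizes (2), and $\mathrm{CVaR}_\alpha(Y)=\mathbb EY/\alpha$. It follows that $\mathcal J_\alpha^*(\mathbf x)\le1$ and $\mathcal J_{\alpha,m}(\mathbf x)\ge R>\rho$. ∎

**Remark 2 (Randomization).** Theorem 3 also holds for randomized control and update rules. In a finite model, their outcomes can be sampled in advance for every time and argument. Such a policy is therefore a mixture of policies in $\Pi_m$, and the lower bound on $\mathbb EY$ persists.

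### C. Comparison of the Bounds

**Corollary 1.** *Let $k\ge1$ be an integer, and let $\alpha\in(0,1]$.*

*(i) If $k<\rho<k+1$, then $m_\alpha(\rho,N)=\Theta(\ln^{(k)}N)$ as $N\to\infty$, with constants that depend only on $\rho$.*

*(ii) Let $m=m(N)$ satisfy $m/\ln^{(k)}N\to\infty$. If $k\ge2$, suppose also that $m/\ln^{(k-1)}N\to0$. Consider all models with horizon $N$ that satisfy Assumption 1, and all initial states with $\mathcal J_\alpha^*(\mathbf x)>0$. The supremum of $\mathcal J_{\alpha,m}(\mathbf x)/\mathcal J_\alpha^*(\mathbf x)$ over them converges to $k$.*

*Proof.* Part (i) combines Theorems 2 and 3. In (ii), Theorem 2 bounds the limit superior by $k$. For $k\ge2$, Theorem 3 with $k-1$ in place of $k$ bounds the limit inferior from below by $k$. For $k=1$, the ratio is always at least one. ∎

## VI. Conclusions

Under Assumption 1, the real-valued auxiliary state of [1] can be replaced by a register whose size depends only on the horizon and the tolerated factor $\rho>1$. For each noninteger factor, the optimal size is an iterated logarithm of the horizon, up to constants. For an integer factor $k\ge2$, our bounds place the size between orders $\ln^{(k)}N$ and $\ln^{(k-1)}N$, and the exact order remains open. We have not optimized the constants. It would also be useful to construct good menus without first solving a dynamic program on the full augmented space.

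## VII. Appendix

Here, we complete the proof of Lemma 4 for the coarse design. Since $\gamma>1/\eta$, the rank of each level equals its mark. We keep the marks fixed until Part C.

### A. Covering the Remaining Holdings

For a level $y$ with $\mu_y>n$, define

$$
b_y:=\Big(\frac{\mu_y-1}d+\eta\Big)y,\qquad \vartheta_t^y:=\min\Big\{1,\frac{(D_t(X_t,y)-b_y)^+}{\eta y}\Big\},\qquad f_t:=\max_{y:\,\mu_y>n}\frac y\gamma(\vartheta_t^y)^2.
$$

The last two quantities are functions of $(t,X_t)$, and $f_{N+1}=0$. Add to the menu the largest level with $\vartheta_t^y=1$, if there is one. Also add the at most nine integer powers of two in $(f_t,512f_t)$.

If $P_t>0$ has a mark above $n$, then $\vartheta_t^{P_t}=1$ by Lemma 2(ii). If $P_t$ is not in the menu, a higher level also has $\vartheta_t^y=1$, and therefore

$$
L_t<Z_t\le f_t. \tag{14}
$$

We cover these times with *runs*. A run starts at a time $t_0$ at which (14) holds and no run is in progress. Its *height* is $\phi:=f_{t_0}$. It ends at the first $t_1>t_0$ with $f_{t_1}\notin(\phi/16,16\phi)$. A new run may start at $t_1$.

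For $t_0\le t<t_1$, let $\Phi_t$ be the power of two in $[16\phi,32\phi)$. Then $f_t<\Phi_t<512f_t$. Outside runs, let $\Phi_t=0$.

We use the holding $P_t\vee\Phi_t$. It belongs to the menu, because $\Phi_t>P_t$ whenever $P_t$ does not. Its outlay satisfies

$$
O\le F+\beta L_N+32\sum_{\text{runs}}\phi. \tag{15}
$$

### B. Bounding the Heights

A run with $Z_{t_1}\ge2\phi$ has $\phi\le Z_{t_1}-Z_{t_0}$. The heights of such runs sum to at most $F$.

Consider any other run, so that $Z\le2\phi$ at both endpoints. At the endpoint where $f$ is larger, choose a level $y$ attaining the maximum in the definition of $f$. We *charge* the run to $y$. Let $\vartheta$ be the value of $\vartheta^y$ at that endpoint. Then $\phi\le\eta y\vartheta^2/8$, and $\vartheta^y\le\vartheta/4$ at the other endpoint. Define

$$
\tilde D_t:=V_t(X_t,Z_t)-V_t(X_t,Z_t\vee y)=\big(D_t(X_t,y)-D_t(X_t,Z_t)\big)^+.
$$

This quantity lies between $D_t(X_t,y)-Z_t$ and $D_t(X_t,y)$. Since $2\phi\le\eta y\vartheta/4$, we have $\tilde D\ge b_y+3\eta y\vartheta/4$ at the chosen endpoint and $\tilde D\le b_y+\eta y\vartheta/4$ at the other. Consequently,

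$$
\phi\le\frac{(\tilde D_{t_1}-\tilde D_{t_0})^2}{2\eta y}. \tag{16}
$$

Moreover, $F_{t_0}/Q\le L_{t_0}<\phi\le y$.

Define $F_t^y$ as $F_t$, but with every released amount capped at $y$. Then $\tilde D_t-F_t^y$ is a supermartingale, for three reasons.

- Buying cannot increase $\tilde D$.
- The applied control is optimal in (8) for $Z_t^+$ and feasible for $Z_t^+\vee y$. Subtracting the two relations shows that acting does not increase $\tilde D$ in conditional expectation.
- Releasing $z$ increases $\tilde D$ by at most $\min\{z,y\}$.

Let $\tau$ be the first time at which $\tilde D_t>b_y$. A run can be charged to $y$ only if $\tau<\infty$, and this event is contained in $\mathcal E_y:=\mathcal E(y,\mu_y-1)$. When $\tau<\infty$, let $\tau'$ be the first $t\ge\tau$ with $F_t\ge Qy$, or $N+1$ if there is none. Then

$$
F_{\tau'}^y-F_\tau^y\le\min\{F,2Qy\}.
$$

Every run charged to $y$ has $t_1\ge\tau$ and $t_0<\tau'$. Hence, all but at most two such runs lie within $[\tau,\tau']$.

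Partition $[\tau,\tau']$ at all starting and ending times of runs. These are stopping times. For consecutive partition times $t\le t'$, the process $\Xi:=y-\tilde D\in[0,y]$ satisfies

$$
(\Xi_{t'}-\Xi_t)^2=\Xi_{t'}^2-\Xi_t^2-2\Xi_t(\Xi_{t'}-\Xi_t).
$$

By optional sampling, the conditional expectation of $-2\Xi_t(\Xi_{t'}-\Xi_t)$ is at most that of $2y(F_{t'}^y-F_t^y)$. Sum over the partition, and bound the squared increment of each of the two exceptional runs by $y^2$. With (16), we obtain

$$
\begin{aligned}
\mathbb E\sum_{\text{charged to }y}\phi
&\le\frac1{2\eta}\Big(3y\,\mathbb P(\mathcal E_y)+2\,\mathbb E\big[\min\{F,2Qy\}\mathbf 1_{\mathcal E_y}\big]\Big)\\
&\le\frac1{2\eta}\Big(5y\,\mathbb P(\mathcal E_y)+2\,\mathbb E\big[\min\{F,2Qy\}\mathbf 1\{y<F\}\big]\Big).
\end{aligned} \tag{17}
$$

### C. Summing over Levels

We now average over the marks. For $j>n$, Lemma 2(iii) and $p_j\le4p_{j-1}$ give

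$$
\mathbb P\big(\mathcal E(y,j-1),\ \mu_y=j\big)\le4\,\mathbb P\big(Z^*\ge\eta y,\ \mu_y=j-1\big).
$$

By (10) and $\beta\le2$, it follows that

$$
\sum_yy\,\mathbb P(\mathcal E_y,\ \mu_y>n)\le\frac8\eta\,\mathbb EF.
$$

Distinct levels differ by a factor of at least two. Splitting the next sum at $y=F/(2Q)$, and using $\log_2Q\le d$, gives

$$
\sum_{y<F}\min\{F,2Qy\}\le(\log_2Q+4)F\le\frac{2F}\eta.
$$

Thus, the sum of the bounds (17) over the levels with marks above $n$ has mean at most $22\eta^{-2}\mathbb EF$. Substituting into (15) yields

$$
\mathbb EO\le(33+704\eta^{-2})\,\mathbb EF+\beta\,\mathbb EL_N,
$$

which implies (11) with $B=10^3\eta^{-2}$. ∎

## References

[1] M. P. Chapman, M. Fauß, and K. M. Smith, "On optimizing the Conditional Value-at-Risk of a maximum cost for risk-averse safety analysis," arXiv:2106.00776, 2021.

[2] C. Wei, M. Fauß, and M. P. Chapman, "CVaR-based safety analysis in the infinite time horizon setting," arXiv:2108.06776, 2021.

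[3] K. Ren, T. Ni, and M. Kamgarpour, "A unified approach to risk-constrained reinforcement learning," arXiv:2612.07728, 2026.

[4] A. Kröner, A. Picarelli, and H. Zidani, "Infinite horizon stochastic optimal control problems with running maximum cost," *SIAM J. Control Optim.*, vol. 56, no. 5, 2018.

[5] G. Veviurko, W. Böhmer, and M. de Weerdt, "To the max: Reinventing reward in reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2024, arXiv:2402.01361.

[6] N. Bäuerle and J. Ott, "Markov decision processes with Average-Value-at-Risk criteria," *Math. Methods Oper. Res.*, vol. 74, no. 3, pp. 361–379, 2011.

[7] K. Chatterjee and R. Ibsen-Jensen, "Strategy complexity of finite-horizon Markov decision processes and simple stochastic games," arXiv:1209.3617, 2012.

[8] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke, "Büchi objectives in countable MDPs," in *Proc. ICALP*, 2019, arXiv:1904.11573.

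[9] R. Mayr and E. Munday, "Strategy complexity of mean payoff, total payoff and point payoff objectives in countable MDPs," arXiv:2107.03287, 2021.

[10] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, pp. 79–119, 1988.

[11] W. Pugh, "Skip lists: A probabilistic alternative to balanced trees," *Commun. ACM*, vol. 33, no. 6, pp. 668–676, 1990.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, no. 3, pp. 291–307, 2005.

[13] R. T. Rockafellar and S. Uryasev, "Conditional Value-at-Risk for general loss distributions," *J. Bank. Financ.*, vol. 26, no. 7, pp. 1443–1471, 2002.

[14] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Belmont: Athena Scientific, 1996.
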